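# Private Blotto with Diverse Viewpoints: Stability of the Mean and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that relies on volunteers to annotate content cannot tell them where to work, but it can choose how their labels are combined. In the Private Blotto game of Donahue and Kleinberg, with two types of agents, this choice is a trade-off. The median has pure equilibria in all large populations but can waste effort, while the mean spreads effort evenly but may have no pure equilibrium. We show that the trade-off disappears when viewpoints are diverse.

Let the biases of $N$ agents be drawn independently from a bounded distribution on the line that has an absolutely continuous part and no atom at its mean. Let the $M$ items have weights within a bounded ratio, and let empty items be prohibitively costly. Under the mean, an exact pure equilibrium exists with probability $1-e^{-\Omega(N)}$ once $N/M$ exceeds a constant. With the same probability, every pure equilibrium misallocates at most $2M$ agents and gives each item an outcome within $O(M/N)$ of the population average.

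Among rules that minimize a symmetric, convex, piecewise smooth loss, only the mean combines existence with $o(N)$ misallocation for all such distributions. In fact, the limiting worst-case imbalance between items is exactly the condition number of the loss. For the median, with fixed items and a density that has a unique median, almost surely every pure equilibrium puts all but $o(N)$ agents on a single item.

## 1 Introduction

Tools such as Community Notes ask the users of a platform to evaluate its content (Wojcik et al., 2022). Users choose which posts to evaluate, and their choices reflect their political views (Allen et al., 2022). A user who cares about the published labels will go where she has the most influence. The rule for combining labels therefore also determines which posts receive attention.

Donahue and Kleinberg (2025) modeled this with a decentralized version of the Colonel Blotto game (Borel, 1921). We study the general form of their game, which they propose as an extension.

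**Definition 1 (Private Blotto).** Each of $N$ agents has a real-valued bias and joins one of $M$ weighted items. An outcome function turns the biases on an item into one real number. An agent's cost is the weighted sum, over all items, of the distance from her bias to the outcome.

Their main results concern two types of agents and equal weights. With the median, a stable arrangement (a pure Nash equilibrium) exists whenever $N>2M$, but it may misallocate a constant fraction of the agents. With the mean, stable arrangements are almost perfectly even, but arbitrarily large populations may have none. It appears that a designer must give up either stability or efficient use of effort.

**Modeling diverse viewpoints.** Even in a polarized population, members of the same camp do not agree exactly. We ask which outcome functions give both stability and efficiency once opinions have some continuous variation. We consider the standard family that contains the mean, the median and many compromises between them: the rules that minimize a symmetric, convex, piecewise smooth loss. Exactly one of them has both properties, and it is the mean.

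### 1.1 Motivating examples and further related work

Consider two camps of unequal size, and add an arbitrarily small amount of independent uniform noise to every bias. In a large population this reverses the comparison between the two rules. The mean now has a stable arrangement with overwhelming probability. The median has none, apart from possible arrangements in which almost everyone labels the same post. The conclusion for the mean also holds if nearly all agents keep one of two exact biases and a small fixed fraction have continuously distributed views.

As a second example, a platform worried about extreme labels might replace the mean by Huber's rule, which caps each label's influence (Huber, 1964). Donahue and Kleinberg suggest that smoother rules should misallocate less effort. Our results identify the relevant quantity as the variation in the curvature of the loss. Any cap on the slope of the loss makes the worst-case imbalance unbounded, however smooth the loss is.

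The closest earlier work is Donahue and Kleinberg (2025). For more than two types, their existence results concern fewer agents than items. For two types and equal weights they bound the mean's misallocated effort by $2M$, and for unequal weights they state a hypothesis that we settle in Section 3.2. Appendix A discusses other related work and the sources of our techniques.

### 1.2 Overview of results

Section 2 gives the model and states our characterization of the mean (Theorem 1). Throughout, the penalty for an empty item is high enough that every item is labeled.

Section 3 studies the mean. For diverse populations and weights within a bounded ratio, a constant number of agents per item suffices for an exact stable arrangement to exist with high probability (Theorem 2). Every stable arrangement is then nearly proportional, and its outcomes are within $O(M/N)$ of the population average. Assigning agents at random would give errors of order $\sqrt{M/N}$, so selfish choice yields more representative outcomes than random assignment does.

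Section 4 turns to other rules. For each loss in our family, the limiting worst-case imbalance equals the condition number of the loss (Theorem 3). For the median, given a density with a unique median, even the best stable arrangement is concentrated on one item (Theorem 4). We also give a worst-case lower bound for a class of outlier-resistant rules that includes trimmed means.

Section 5 discusses the implications. All proofs are in Appendix B.

## 2 Model

There are $M\ge2$ items with weights $w_i>0$ summing to $1$, and $N\ge M$ agents with biases $\beta_1,\dots,\beta_N\in\mathbb R$. We often identify an agent with her bias. The multiset $S_i$ of agents on item $i$ is its *panel*. The panel has size $n_i$ and outcome $m_i=f(S_i)$. We write $S+x$ and $S-x$ for adding and removing one agent.

### 2.1 Outcome functions

A *loss* is an even, convex, non-constant function $\rho:\mathbb R\to\mathbb R$ that is three times continuously differentiable outside a finite set. Its outcome function $f_\rho(S)$ is the midpoint of the set of minimizers of
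$$\theta\mapsto\sum_{x\in S}\rho(x-\theta).$$
The loss $t^2$ gives the mean and $|t|$ gives the median. Other examples are $|t|^p$ for $p\ge1$, $\log\cosh t$, and Huber's loss.

**Definition 2 (Condition number).** If $\rho$ is differentiable everywhere and $\inf\rho''>0$, its condition number is $\kappa(\rho)=\sup\rho''/\inf\rho''$, with extrema taken outside the finite exceptional set. Otherwise $\kappa(\rho)=\infty$.

Thus $\kappa(\rho)=1$ exactly when $\rho$ is quadratic.

### 2.2 Agent cost

An agent with bias $x$ has cost $\sum_i w_i|m_i-x|$. Following Donahue and Kleinberg's treatment of $N\ge M$, we take the penalty for an empty item to be prohibitive. An *arrangement* is therefore a partition into nonempty panels, and an agent who is alone on an item does not move. For the rules $f_\rho$, this is the effect of any penalty per unit weight exceeding $\max_{i,j}w_i/w_j$ times the range of the biases.

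For $x\in S_i$ with $n_i\ge2$, and for $j\ne i$, the values of staying on $i$ and of joining $j$ are
$$\mathrm{Stay}_i(x)=w_i\big(|f(S_i-x)-x|-|m_i-x|\big),\qquad \mathrm{Join}_j(x)=w_j\big(|m_j-x|-|f(S_j+x)-x|\big).$$

**Definition 3 (Stability).** An arrangement is *stable* if $\mathrm{Stay}_i(x)\ge\mathrm{Join}_j(x)$ for all such $i,j,x$.

For the mean, these values are
$$\mathrm{Stay}_i(x)=\frac{w_i|x-m_i|}{n_i-1},\qquad \mathrm{Join}_j(x)=\frac{w_j|x-m_j|}{n_j+1}.\tag{1}$$

### 2.3 Populations and misallocated effort

The *misallocated effort* of an arrangement is $\sum_i|n_i-w_iN|$. Its *imbalance* is the largest ratio between two of the numbers $n_i/w_i$. Donahue and Kleinberg count misallocation separately for each type, which is uninformative when all biases differ. We measure panel sizes and outcomes instead, and recover a bound on their quantity in Section 3.2.

**Definition 4 (Diverse distribution).** A distribution $P$ on $\mathbb R$ is *diverse* if it has bounded support, a nonzero absolutely continuous part, and no atom at its mean.

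Every distribution with a density and bounded support is diverse. Biases drawn from $P$ are always drawn independently.

**Definition 5 (Self-organizing rule).** An outcome function is *self-organizing* if, for every diverse $P$, every fixed set of weighted items and every $\epsilon>0$, the following holds with probability tending to $1$ as $N\to\infty$: a stable arrangement exists, and every stable arrangement has misallocated effort at most $\epsilon N$.

**Theorem 1.** *For a loss $\rho$, the outcome function $f_\rho$ is self-organizing if and only if it is the mean.*

The two directions follow from the stronger Theorems 2 and 3.

## 3 Mean outcome

Our main result for the mean allows the number of items to grow linearly with the number of agents.

**Theorem 2.** *For every diverse $P$ on $[0,1]$ and every $W\ge1$, there are $K,c>0$ with the following property. Suppose $N\ge KM$ and $w_i\le Ww_j$ for all $i,j$. Under the mean, with probability at least $1-e^{-cN}$:*

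1. *a stable arrangement exists;*
2. *every stable arrangement has misallocated effort at most $2M$;*
3. *in every stable arrangement, each outcome is within $2WM/N$ of the average of all biases.*

We prove this through four lemmas. The first two give existence, and the other two describe all stable arrangements.

### 3.1 Existence of stable arrangements

The denominators in (1) give an agent a slight preference for staying, of relative size about $1/n_i$. This is enough to hold an agent far from the outcomes, provided the outcomes are close together. The difficulty lies with *moderates*, whose biases are near the population average. For them, a tiny difference between two outcomes can outweigh that preference.

We handle the moderates by separating the outcomes on purpose. Some items receive an outcome slightly above the population average, and the others an outcome slightly below it. Each moderate is placed on the side farther from her own bias. It then suffices to control each panel's sum to precision of order $M/N$. We obtain that precision from pairs of agents that can be exchanged between neighboring items.

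**Definition 6 (Tuner).** An *$\eta$-tuner* is a collection of disjoint pairs of agents with the following property. If $d_t$ is half the distance between the biases in pair $t$, then every number in $[-3,3]$ is within $\eta$ of some signed sum $\sum_t\pm d_t$.

The first lemma is deterministic.

**Lemma 1.** *Let the biases lie in $[0,1]$ with average $\bar\beta$, let $w_i\le Ww_j$ for all $i,j$, and put $n=N/M$. Fix $\sigma,\epsilon\in(0,1]$, and call an agent moderate if $|\beta-\bar\beta|<\epsilon$. Suppose that, for some $\zeta$ and $T$:*

- *(i) $\sum_k\max(\beta_k-\bar\beta,0)\ge\sigma N$;*
- *(ii) there are at most $\zeta N$ moderates;*
- *(iii) the other agents contain $M-1$ disjoint $\eta$-tuners of at most $T$ pairs each, where $\eta=\epsilon/(512Wn)$;*
- *(iv) $3\zeta n+1+2T\le\sigma n/(8W)$.*

*Then a stable arrangement exists under the mean.*

In a diverse population a tuner needs only $O(\log n)$ pairs, which leaves room to satisfy (iv).

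**Lemma 2.** *For every diverse $P$ on $[0,1]$ and $W\ge1$, there are $K,c>0$ such that, whenever $N\ge KM$, conditions (i)–(iv) hold for suitable parameters with probability at least $1-e^{-cN}$.*

### 3.2 Misallocated effort

We state the next lemma for general losses, since Section 4 also uses it. Call a population *non-degenerate* if at most one agent has bias equal to $f(\{\beta_1,\dots,\beta_N\})$. This holds whenever the biases are distinct. The condition excludes large groups of agents who are exactly satisfied with every outcome and so do not care where they work.

**Lemma 3.** *Let $\kappa=\kappa(\rho)<\infty$. For any weights and any non-degenerate population, every stable arrangement under $f_\rho$ satisfies*
$$\frac{n_i-1}{w_i}\le\kappa\,\frac{n_j+1}{w_j}\qquad\text{for all }i,j.$$
*A sample from a diverse distribution is non-degenerate with probability at least $1-e^{-\Omega(N)}$.*

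**Lemma 4.** *Under the mean, with any weights and any biases in $[0,1]$, every stable arrangement satisfies*
$$|m_i-m_j|\le\frac1{\min(n_i,n_j)}.$$
*If the population is non-degenerate, then also $|n_i-w_iN|\le1+Mw_i$, so misallocated effort is at most $2M$.*

These bounds also bear on the two-type game with unequal weights. Hypothesis 1 in the arXiv version of Donahue and Kleinberg (2025) says that, in a stable arrangement, each type's count on each item is within $1$ of its proportional share. This is false. Take one item of weight $1/2$, six of weight $1/12$, and fifteen agents of each of the biases $0$ and $1$. Put nine of each type on the heavy item and one of each type on every other item. All outcomes equal $1/2$, and
$$\min_i\frac{w_i}{n_i-1}=\frac1{34}>\frac1{36}=\max_j\frac{w_j}{n_j+1}.$$
By (1) the arrangement is stable. Yet the heavy item has $9$ agents of each type against a share of $7.5$.

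The $O(M)$ bound that the hypothesis was meant to provide does hold. Lemma 4 gives
$$\sum_i n_i|m_i-\bar\beta|\le\sum_{i,j}\frac{n_in_j}{N}\Big(\frac1{n_i}+\frac1{n_j}\Big)=2M.$$
When both types $0$ and $1$ are present, the population is non-degenerate, and the counts on item $i$ are $n_im_i$ and $n_i(1-m_i)$. By the triangle inequality, their total deviation from the proportional shares is at most $2\cdot2M+2M=6M$, for all weights.

## 4 Other outcome functions

### 4.1 Convex losses

The imbalance that a loss permits is determined by its condition number.

**Theorem 3.** *Let $\rho$ be a loss with condition number $\kappa\in[1,\infty]$.*

1. *If $\kappa<\infty$, then for every diverse $P$ and fixed weighted items, with probability tending to $1$ every stable arrangement has imbalance at most $\kappa+o(1)$.*
2. *For every $r$ with $1\le r<\kappa$, there is a diverse $P$ such that, on two equally weighted items, with probability tending to $1$ some stable arrangement has $n_1>rn_2$.*

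Part 1 follows from Lemma 3. To see the reason for part 2, note that an agent moves a panel's outcome by approximately
$$\frac{\rho'(x-m_i)}{\sum_{y\in S_i}\rho''(y-m_i)}.$$
Competition for influence equalizes the denominators. Under a quadratic loss the denominator counts the agents. Under any other loss some agents count for less than others, and an item can hold many of them without appearing crowded. The next two lemmas turn this into exact equilibria.

**Lemma 5.** *Part 2 of Theorem 3 holds if $\rho$ fails to be differentiable at some point.*

**Lemma 6.** *Part 2 of Theorem 3 holds if $\rho$ is differentiable everywhere. In this case $P$ can be chosen to have a density.*

In particular, imbalance is unbounded for $|t|^p$ with any $p\ge1$ other than $2$. It is also unbounded for every loss of bounded slope, including Huber's loss and $\log\cosh t$.

### 4.2 Median outcome

Theorem 3 concerns the worst stable arrangement for a suitably chosen distribution. For the median, the failure extends to every stable arrangement and to a broad class of distributions.

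**Theorem 4.** *Fix the items and weights, and draw an infinite sequence of biases from a distribution with a density and a unique median. Almost surely, as $N\to\infty$, every stable arrangement of the first $N$ agents under the median has $N-o(N)$ agents on one item.*

The theorem does not assert that a stable arrangement exists. It rests on a description of the ones that can. Call a population *generic* if its biases are distinct and $w_i(\beta_a-\beta_b)\ne w_j(\beta_c-\beta_d)$ for all items $i,j$ and all four distinct agents $a,b,c,d$. For a panel of size at least two, let $m_i^-$ and $m_i^+$ be its nearest members strictly below and strictly above $m_i$.

**Lemma 7.** *In a stable arrangement of a generic population under the median, the panels of size at least two can be numbered $1,\dots,k$ so that $S_j\subset(m_i^-,m_i^+)$ whenever $i<j$.*

Each panel thus lies inside the central gap of the one before it. In a large sample, this forces all the inner panels to be small.

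### 4.3 Outlier-resistant outcomes

Some common robust rules, such as trimmed means, are not defined by a fixed loss. A separate worst-case argument applies to them. Call a panel *symmetric* if its biases are distinct and nonzero and $S=-S$.

**Proposition 1.** *Suppose $f(aS+b)=af(S)+b$ for all $a\ne0$ and all $b$, and that:*

- *(i) for some $L$, changing one bias by $t$ changes $f(S)$ by at most $L|t|/|S|$;*
- *(ii) $f(S+x)>0$ for every symmetric (possibly empty) $S$ and every $x>0$;*
- *(iii) for some nonempty symmetric $S_0$, we have $f(S_0+x)/x\to0$ as $x\to\infty$.*

*Then, for arbitrarily large $N$, there is a nonempty open set of populations that have a stable arrangement on two equally weighted items with $N-|S_0|$ agents on one item.*

The mean satisfies everything here except (iii), which asks only that one panel resist one distant outlier. The trimmed mean, which averages the empirical quantile function over $[\alpha,1-\alpha]$, satisfies all the conditions for $0<\alpha<1/2$.

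## 5 Discussion

With two exact types, choosing between the mean and the median means choosing between efficiency and stability. With diverse viewpoints the mean provides both, and within our family of losses it is the only rule that does. A designer who departs from the mean to gain robustness pays in the allocation of attention, and Theorem 3 gives the worst-case price.

There may still be good reasons to pay it. In Private Blotto, agents choose where to work but label truthfully. If they can exaggerate, the mean is vulnerable in a way that the median is not (Moulin, 1980; Gamba et al., 2026). A model with both choices is a natural next step.

Several other questions remain open. Our biases are one-dimensional, and the constant $K$ depends on the distribution and on the ratio of the weights. We construct a stable arrangement but do not show that agents reach one by improving moves. Finally, Theorem 1 concerns rules defined by a loss, and it would be interesting to know how far beyond them the characterization extends.

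## A Further related works

### A.1 Decentralized Blotto games and group formation

Casella et al. (2017) study a decentralized Blotto game in which two camps spread votes over issues decided by majority. Han et al. (2025) propose Private Blotto as an application of equilibria that resist coalitions of bounded size.

Milchtaich and Winter (2002) study agents who prefer groups similar to themselves, which leads to segregation. Under (1), our agents are instead drawn to panels that differ from them. Cohen et al. (2026) obtain representative samples from a designed game between two opposed parties. In Theorem 2, representative outcomes arise from the uncoordinated choices of the panel members.

### A.2 Strategic rating

Gamba et al. (2026) compare mean and median viewpoints in a model of Community Notes. They show that the gain from participating grows with a rater's distance from the prevailing viewpoint, an effect also visible in (1). Their agents choose what to report and whether to participate, while ours choose among items.

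### A.3 Techniques

The rules $f_\rho$ are Huber's (1964) M-estimators of location, and the approximation in Section 4.1 is their influence function (Hampel, 1974). In Lemma 1, panel sizes are chosen by Webster's apportionment method (Balinski and Young, 1982), and the ordering step is the one-dimensional case of Steinitz's rearrangement lemma. Correcting sums with differences of nearby numbers is an idea from number partitioning (Karmarkar and Karp, 1982).

## B Proofs for main body

### B.1 Mean outcome

**Proof of Lemma 1.** Subtract $\bar\beta$ from all biases. They now sum to $0$ and lie in an interval of length $1$ containing $0$.

*Step 1: sizes and targets.* Choose $\tau>0$ and integers $n_i$ with $\sum_i n_i=N$ and $|n_i-\tau w_i|\le1/2$. To find them, increase $\tau$ from $0$ and round each $\tau w_i$ to the nearest integer, handling simultaneous ties one at a time, until the total is $N$. Then $|\tau-N|\le M/2$. We have $1/(WM)\le w_i\le W/M$, and (iv) gives $n\ge8W$. Hence
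$$\frac n{2W}\le n_i\le2Wn.$$

Put $\delta=16\eta$, so that $16\delta n_i\le\epsilon$. Give odd-numbered items the target $t_i=t_+$ and even-numbered items the target $t_i=t_-$. The values $t_-<0<t_+$ are determined by $t_+-t_-=2\delta$ and $\sum_i n_it_i=0$.

*Step 2: moderates and tuners.* Send each moderate to the class of items, odd or even, whose target is farther from her, breaking ties arbitrarily. Spread the moderates evenly within each class. Each class has at least $M/3$ items, so an item receives at most $3\zeta n+1$ moderates.

Each pair in tuner $i$ will be split between items $i$ and $i+1$. For now, reserve a place on both items and count the pair's midpoint toward both sums. By (iv), moderates and tuners take at most $\sigma n_i/4$ places on item $i$.

Let $k_i\ge3n_i/4$ be the number of places left on item $i$. Let $s_i$ be the sum they must contribute for the item's total to equal $n_it_i$. Since $n_i|t_i|\le\epsilon/8\le1\le\sigma n_i/4$,
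$$|s_i|\le\frac{\sigma n_i}2\le\frac{3\sigma}4\,k_i.\tag{2}$$

*Step 3: the remaining agents.* The remaining agents number $\sum_i k_i$ and have total bias $\sum_i s_i$. Split them into the positive ones $F^+$, with average $p$, and the negative ones $F^-$, with average $-q$. In the whole population, the positive biases sum to at least $\sigma N$ and the negative ones to at most $-\sigma N$. Step 2 used at most $\sigma N/4$ agents. Therefore $p,q\ge3\sigma/4$, and also $p+q\le1$.

Define $a_i=(s_i+qk_i)/(p+q)$. Using (2) for the first statement,
$$0\le a_i\le k_i,\qquad pa_i-q(k_i-a_i)=s_i,\qquad \sum_i a_i=|F^+|.$$

Order $F^+$ so that, for every $r$, its first $r$ members have sum within $1$ of $rp$. This is possible because the deviations from $p$ lie in $[-1,1]$ and sum to zero: whenever the running total of deviations is nonzero, take next a deviation of the opposite sign. Order $F^-$ in the same way.

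Let $A_i=\lfloor a_1+\dots+a_i\rfloor$ and $A_0=0$. Give item $i$ the next $A_i-A_{i-1}$ members of $F^+$, and fill its other places with the next members of $F^-$. This is feasible because $\lfloor a_i\rfloor\le A_i-A_{i-1}\le\lceil a_i\rceil\le k_i$, and it uses every agent.

Let $e_i$ be the total bias on items $1,\dots,i$ minus $\sum_{j\le i}n_jt_j$. Each of the two orderings contributes at most $1$ to $|e_i|$, and the rounding contributes at most $p+q$. Thus $|e_i|\le3$, and $e_0=e_M=0$.

*Step 4: tuning.* Splitting a pair of tuner $i$ changes $e_i$ by $\pm d_t$, with a sign of our choice, and changes no other $e_j$. We can therefore make $|e_i|\le\eta$ for all $i$. Each item's sum is then within $2\eta=\delta/8$ of $n_it_i$, so
$$|m_i-t_i|\le\frac{\delta}{8n_i}.\tag{3}$$

*Step 5: stability.* For an agent $x\in S_i$, let $R=\max(|x-t_+|,|x-t_-|)$. Note that $R\ge\delta$ and $R\ge|x|$. By (1) and (3), for each $j\ne i$,
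$$\tau\,\mathrm{Join}_j(x)\le\frac{n_j+1/2}{n_j+1}\,|x-m_j|\le\Big(1-\frac1{4n_j}\Big)\Big(1+\frac1{8n_j}\Big)R\le R.$$

If $x$ is moderate, then $|x-t_i|=R$. Otherwise $R\ge\epsilon\ge16\delta n_i$, so $|x-t_i|\ge R-2\delta\ge(1-\frac1{8n_i})R$. In both cases (3) gives $|x-m_i|\ge(1-\frac1{4n_i})R$. Hence
$$\tau\,\mathrm{Stay}_i(x)\ge\frac{n_i-1/2}{n_i-1}\,|x-m_i|\ge\Big(1+\frac1{2n_i}\Big)\Big(1-\frac1{4n_i}\Big)R\ge R.$$
The arrangement is stable. ∎

**Proof of Lemma 2.** All constants in this proof depend only on $P$ and $W$. Let $\mu$ be the mean of $P$. There are $\alpha>0$ and a set $B$ of positive Lebesgue measure on which the absolutely continuous part of $P$ has density at least $\alpha$. By the Lebesgue density theorem, some closed interval $I\subset[0,1]$ of positive length has $\mu\notin I$ and $|B\cap I|\ge\frac{15}{16}|I|$.

*Conditions (i) and (ii).* Put $\sigma=\frac12\mathbb E\max(\beta-\mu,0)>0$ and $\zeta=\sigma/(48W)$. Since $\mu$ is not an atom, we can choose $0<\epsilon\le\sigma/2$ so that $[\mu-2\epsilon,\mu+2\epsilon]$ avoids $I$ and has probability at most $\zeta/2$. By Hoeffding's inequality, the following all hold except with exponentially small probability:

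- $|\bar\beta-\mu|\le\epsilon$;
- $\sum_k\max(\beta_k-\mu,0)\ge3\sigma N/2$;
- at most $\zeta N$ agents lie within $2\epsilon$ of $\mu$.

These imply (i) and (ii), and they imply that no agent in $I$ is moderate.

*Many pairs at each scale.* Use the scales $h_k=2^{-k}|I|/4$ for $k=0,1,\dots$, stopping at the first $k$ with $3h_k/2\le\eta$. There are $O(\log n)$ scales, and each is at least $\min(h_0,\eta/3)$. Since $\eta N\ge\epsilon/(256W)$, the product $hN$ is bounded below by a positive constant for every scale $h$.

Fix a scale $h$. Cut $I$ into blocks of length $4h$, and cut each block into four cells of length $h$. Call a block *good* if $B$ fills at least half of both its first and third cells. In any other block, $B$ misses more than an eighth of the length. So at least half of the blocks are good, which is at least $|I|/(8h)$ blocks.

In a good block, let $X$ count those of the first $\lfloor N/2\rfloor$ agents that lie in the first cell. Let $X'$ count those of the other agents that lie in the third cell. These are independent binomial variables with means at least $\lambda=\alpha hN/6$, and $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$. By the Paley–Zygmund inequality, each is at least $\lambda/2$ with probability at least $\pi_0=\lambda_0/(4+4\lambda_0)$.

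Let $Z_h$ be the sum of $\min(X,X')$ over the good blocks. There are then $Z_h$ disjoint pairs in $I$ with half-distances in $[h/2,3h/2]$, and
$$\mathbb EZ_h\ge\frac{|I|}{8h}\cdot\frac\lambda2\cdot\pi_0^2=2\gamma N$$
for a constant $\gamma>0$. Changing one bias changes $Z_h$ by at most $1$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr[Z_h<\gamma N]\le e^{-2\gamma^2N}$. Except with exponentially small probability, every scale therefore has at least $\gamma N$ disjoint pairs.

*Conditions (iii) and (iv).* Build each tuner from $J=\lceil24/|I|\rceil$ pairs at every scale, so that $T=O(\log n)$. For $n\ge K$ with $K$ large, we have $2T<\gamma n$ and $1+2T\le\sigma n/(16W)$. The second inequality gives (iv). The first lets us choose all pairs greedily and disjointly: fewer than $\gamma N$ agents are ever chosen, and each rules out at most one pair per scale.

List the pairs of one tuner from the finest scale to the coarsest, and put $D_t=d_1+\dots+d_t$. Then $d_t\le D_{t-1}+\eta$ for all $t$. At the finest scale this holds because $d_t\le\eta$. At any other scale $h$, the preceding scale has already contributed at least $Jh/4\ge3h/2$.

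It follows by induction on $t$ that every $z$ with $|z|\le D_t+\eta$ is within $\eta$ of a signed sum of $d_1,\dots,d_t$. For the inductive step, observe that $\big||z|-d_t\big|\le D_{t-1}+\eta$. Finally, the coarsest scale alone contributes at least $J|I|/8\ge3$. This proves (iii). After enlarging $K$, the total failure probability is at most $e^{-cN}$ for some $c>0$. ∎

**Proof of Lemma 3.** Put $\psi=\rho'$, $\ell=\inf\rho''$ and $L=\sup\rho''$. The function $\psi$ is odd, and its difference quotients lie in $[\ell,L]$. The outcome $f(S)$ is the unique root of $g_S(\theta)=\sum_{y\in S}\psi(y-\theta)$. Adding an agent moves this root toward her bias without passing it.

The function $g_{S_i-x}$ equals $-\psi(x-m_i)$ at $m_i$ and decreases at rate at least $\ell(n_i-1)$. The function $g_{S_j+x}$ equals $\psi(x-m_j)$ at $m_j$ and decreases at rate at most $L(n_j+1)$. In a stable arrangement, for $n_i\ge2$, $x\in S_i$ and $j\ne i$, we therefore have
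$$\frac{w_i|\psi(x-m_i)|}{\ell(n_i-1)}\ge\mathrm{Stay}_i(x)\ge\mathrm{Join}_j(x)\ge\frac{w_j|\psi(x-m_j)|}{L(n_j+1)}.\tag{4}$$

Suppose all members of $S_i$ had the same bias $x$. Then (4) would give $m_j=x$ for every $j$. Summing the equations $g_{S_j}(x)=0$ would show that $x$ is the outcome of the whole population, contrary to non-degeneracy.

So $S_i$ has members strictly on both sides of $m_i$, and one of them satisfies $|x-m_j|\ge|x-m_i|>0$. For this member, (4) gives the claimed inequality. The cases $n_i=1$ and $i=j$ are trivial.

For the last statement, let the absolutely continuous part of $P$ have mass $\alpha_0>0$. Sample each agent by first choosing between that part and the rest of $P$. With probability $1-(1-\alpha_0)^N$, some agent is drawn from that part. For any atom $x$ of $P$, given the other biases, at most one value of her bias makes $\sum_k\psi(\beta_k-x)=0$. So, on this event, almost surely the population's outcome is none of the countably many atoms. Almost surely, every bias shared by two agents is an atom. Together these give non-degeneracy. ∎

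**Proof of Lemma 4.** We may assume $k=\min(n_i,n_j)\ge2$ and $\Delta=m_j-m_i>0$. Put $a=m_i-\min S_i$ and $b=\max S_j-m_j$. Stability of these two extreme agents gives
$$\frac{w_ia}{n_i-1}\ge\frac{w_j(a+\Delta)}{n_j+1},\qquad\frac{w_jb}{n_j-1}\ge\frac{w_i(b+\Delta)}{n_i+1}.$$
Thus $a,b>0$, and multiplying the inequalities gives
$$\Big(1+\frac\Delta a\Big)\Big(1+\frac\Delta b\Big)\le\Big(\frac{k+1}{k-1}\Big)^2.$$
We have $a+b\le1-\Delta$, and $t\mapsto\log(1+\Delta/t)$ is convex and decreasing. So the left side is at least $\big(\frac{1+\Delta}{1-\Delta}\big)^2$, which yields $\Delta\le1/k$.

For a non-degenerate population, Lemma 3 with $\kappa=1$ gives a number $\tau$ between $\max_i(n_i-1)/w_i$ and $\min_j(n_j+1)/w_j$. Then $|n_i-\tau w_i|\le1$ for all $i$. Summing gives $|N-\tau|\le M$, and hence $|n_i-w_iN|\le1+Mw_i$. These bounds sum to $2M$. ∎

**Proof of Theorem 2.** Part 1 follows from Lemmas 1 and 2, and part 2 from Lemmas 3 and 4. For part 3, take $K\ge2W+2$. Then $n_i\ge w_i(N-M)-1\ge N/(2WM)$ for all $i$. By Lemma 4, any two outcomes differ by at most $2WM/N$, and $\bar\beta$ is a weighted average of the outcomes. ∎

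### B.2 Convex losses

**Proof of Lemma 5.** Suppose $J=\rho'(a+)-\rho'(a-)>0$ for some $a\ge0$. Let $P$ place mass $(1-\xi)/2$ at each of $a$ and $-a$, combining these masses if $a=0$. Let it spread the remaining mass $\xi$ uniformly on $[a+1,a+2]$. For small $\xi>0$ the mean $\xi(a+3/2)$ is not an atom, so $P$ is diverse.

The right and left derivatives of $\theta\mapsto\mathbb E\rho(\beta-\theta)$ at $0$ are $(1-\xi)J/2+O(\xi)$ and $-(1-\xi)J/2+O(\xi)$. Fix $\xi$ small enough that they are positive and negative, respectively.

Split the agents by index into two panels in ratio $(r+1):1$, up to rounding. By the law of large numbers, with probability tending to $1$, the one-sided derivatives of each panel's total loss at $0$ have these signs and have size of order $N$. One agent changes them by $O(1)$. Both outcomes are therefore $0$ before and after any single move, so the arrangement is stable. ∎

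**Proof of Lemma 6.** The function $\psi=\rho'$ is continuous, odd and nondecreasing, and it is not constant. Since $r<\kappa$, there are points $u,v>0$ outside the exceptional set such that $a=\psi'(u)$ and $b=\psi'(v)$ satisfy $b>ra$. In particular $b>a\ge0$ and $\psi(v)>0$. By moving the points slightly, we may assume both of the following:

- either $a>0$, or $\psi$ is constant near $u$;
- either $\psi''(v)\ne0$, or $\psi$ is affine near $v$.

Choose $p\in(0,1)$ with $p>r(1-p)$ and $pa<(1-p)b$. For small $\xi>0$, let $P$ be uniform on each of the four intervals of radius $\xi$ around $\pm u$ and $\pm v$. The first two have mass $p/2$ each, and the other two have mass $(1-p)/2$ each. We speak of *$u$-agents* and *$v$-agents* accordingly.

The statements below hold with probability tending to $1$ as $N\to\infty$ with $\xi$ fixed. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on neither $\xi$ nor $N$. We write $\omega$ for any quantity whose absolute value, for large $N$, is bounded by a function of $\xi$ that tends to $0$ with $\xi$.

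The function $\theta\mapsto\mathbb E\psi(\beta-\theta)$ vanishes at $0$ and is strictly decreasing near $0$. So the outcome of the whole population tends to $0$. Subtract this outcome from every bias and call the results $z$, so that $\sum\psi(z)=0$. For any panel $S$, put
$$G_S=\sum_{z\in S}\psi(z),\qquad D_S=\sum_{z\in S}\psi'(z).$$
Write $G=G_{S_1}=-G_{S_2}$, $D_i=D_{S_i}$ and $E=D_2-D_1$.

We will construct an arrangement with all $u$-agents in $S_1$, with $G=O(\xi)$ and $E=O(1)$, and with one of the following properties:

- **(A)** For a constant $c>0$ independent of $\xi$ and $N$, every $z\in S_i$ satisfies $D_j-D_i+2\psi'(z)\ge c$, where $j$ is the other item.
- **(B)** The function $\psi$ is constant near $u$ and affine near $v$, and $E=0$.

We use a simple fact about greedy correction in the plane. Suppose that, for each unit vector, some available step has length at most $A$ and has inner product at least $c'A$ with that vector. From distance $d\ge A/c'$ to a target, one step reduces the squared distance to at most $d^2-2c'Ad+A^2\le(d-c'A/2)^2$. So we come within $A/c'$ of the target in at most $2d/(c'A)$ steps.

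*Step 1: a random split.* Let $\bar a=a+\omega$ and $\bar b=b+\omega$ be the averages of $\psi'$ over the intervals around $u$ and $v$. For small $\xi$, there is $s\in(0,1/2]$ with
$$p\bar a+s(1-p)\bar b=(1-s)(1-p)\bar b.$$
Put all $u$-agents in $S_1$, and put each $v$-agent there independently with probability $s$. By the law of large numbers:

- $G$ and $E$ are $o(N)$;
- in each panel, the numbers of agents near $u$ and near $-u$ differ by $o(N)$, and likewise for $v$ and $-v$;
- each panel has linearly many agents in the lowest quarter and in the highest quarter of each $v$-interval.

Later steps move only $o(N)$ agents, so the last two properties persist.

*Step 2: single moves.* Moving an agent near $\pm v$ from $S_2$ to $S_1$ changes $(G,E)$ by $(\pm\psi(v)+\omega,\,-2b+\omega)$. Moves in the other direction give the opposite changes. The vectors $(\pm\psi(v),-2b)$ are linearly independent. So greedy correction makes $(G,E)=O(1)$ after $o(N)$ moves.

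*Step 3: exchanges.* Exchange a member of $S_1$ in the lowest quarter of the interval around $\pm v$ for a member of $S_2$ in its highest quarter. This changes $(G,E)$ by
$$t\,\big(b+\omega,\ \mp2\psi''(v)+\omega\big)\qquad\text{for some }t\in[\xi,2\xi].$$
Reversing the roles of the two quarters gives the opposite change.

If $\psi''(v)\ne0$, the vectors $(b,\mp2\psi''(v))$ are linearly independent. Then $O(1/\xi)$ exchanges bring $(G,E)$ within $O(\xi)$ of $(0,b)$. Since $\psi'\ge0$ and $S_2$ contains only $v$-agents, (A) holds with $c=b/2$.

If $\psi$ is affine near $v$, a single move changes $E$ by exactly $\pm2b$. Use $O(1)$ further moves to put $E$ in $[-a,2b-a)$. Exchanges leave $E$ unchanged, and $O(1/\xi)$ of them make $G=O(\xi)$. If $a>0$, then (A) holds with $c=a/2$. If $a=0$, then $E$ is an integer multiple of $b$. In that case either $E=b$ and (A) holds, or $E=0$ and (B) holds.

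*Step 4: stability.* We have $D_1+D_2=\Theta(N)$ and $E=O(1)$, so both $D_i$ are $\Theta(N)$. Let $S$ be either panel with at most one agent added or removed. The function $g_S(\theta)=\sum_{z\in S}\psi(z-\theta)$ is nonincreasing, equals $G_S=O(1)$ at $0$, and has slope $-\Theta(N)$ on $[-\xi,\xi]$. Its unique root $f(S)$ is therefore $O(1/N)$.

The function $\psi''$ is odd, and it is continuous near $\pm u$ and $\pm v$. The nearly equal counts on the two sides thus give $g_S''=\omega N$ on $[-\xi,\xi]$. By Taylor's theorem,
$$f(S)=\frac{G_S}{D_S}+\frac\omega{N^2}.\tag{5}$$

All biases are bounded away from these outcomes. Apply (5) to $S_i$, $S_i-z$, $S_j$ and $S_j+z$, and use $G=O(\xi)$. Since both weights are $1/2$,
$$2\,\mathrm{Stay}_i(z)=\frac{|\psi(z)|}{D_i-\psi'(z)}+\frac\omega{N^2},\qquad 2\,\mathrm{Join}_j(z)=\frac{|\psi(z)|}{D_j+\psi'(z)}+\frac\omega{N^2}.$$
Subtracting gives
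$$2\big(\mathrm{Stay}_i(z)-\mathrm{Join}_j(z)\big)=\frac{|\psi(z)|\,\big(D_j-D_i+2\psi'(z)\big)}{(D_i-\psi'(z))(D_j+\psi'(z))}+\frac\omega{N^2}.\tag{6}$$

If $\psi(u)=0$, then $\psi$ vanishes near $\pm u$. The $u$-agents then affect no outcome and have no reason to move. For every other agent, $|\psi(z)|$ is bounded below by a positive constant.

Under (A), the main term in (6) is at least a positive constant times $N^{-2}$. It exceeds the error once $\xi$ is fixed small enough. Under (B), the same holds for $v$-agents, since $D_j-D_i+2\psi'(z)=2b$. Moreover, under (B) formula (5) is exact and a $u$-agent does not change $D_S$. Her values of staying and joining are therefore exactly equal.

The arrangement is thus stable. Finally, $n_1\ge(p-o(1))N$ and $p>r(1-p)$, so $n_1>rn_2$. ∎

**Proof of Theorem 3.** For part 1, the sample is non-degenerate with probability tending to $1$. Applying Lemma 3 with $i$ the largest panel shows that every panel has size $\Omega(N)$. The same lemma then bounds the imbalance by $\kappa+O(1/N)$. Part 2 follows from Lemmas 5 and 6. ∎

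**Proof of Theorem 1.** After rescaling the biases to $[0,1]$, Theorem 2 shows that the mean is self-organizing. If $f_\rho$ is not the mean, then $\rho$ is not quadratic, so $\kappa(\rho)>1$. Fix $1<r<\kappa(\rho)$. Theorem 3 gives a diverse distribution for which, with probability tending to $1$, some stable arrangement on two equally weighted items has misallocated effort $n_1-n_2>\frac{r-1}{r+1}N$. ∎

### B.3 Median and outlier-resistant outcomes

**Proof of Lemma 7.** Consider only panels of size at least two. Put $s_i=1$ if $n_i$ is even and $s_i=1/2$ if it is odd, and define
$$U_i=w_is_i(m_i^+-m_i),\qquad V_i=w_is_i(m_i-m_i^-).$$
Each is $w_i/2$ times a difference between two members of $S_i$. Genericity gives $U_i\ne V_j$ for $i\ne j$.

By the definition of the median, a member below $m_i$ has $\mathrm{Stay}_i=U_i$, and a member above $m_i$ has $\mathrm{Stay}_i=V_i$. For an outsider $x$,
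$$\mathrm{Join}_j(x)=\begin{cases}V_j,&x<m_j^-,\\ w_js_j|x-m_j|,&m_j^-<x<m_j^+,\\ U_j,&x>m_j^+.\end{cases}\tag{7}$$
So $\min S_i<m_j^-$ implies $U_i\ge V_j$, and $\max S_j>m_i^+$ implies $V_j\ge U_i$. Hence
$$\min S_i<m_j^-\quad\text{and}\quad\max S_j>m_i^+\quad\text{cannot both hold.}\tag{8}$$

Number the panels in increasing order of their minima, and let $i<j$. Then $\min S_i<m_j^-$, so (8) gives $\max S_j<m_i^+$. In particular $\max S_i>m_j^+$. Applying (8) with the roles exchanged gives $\min S_j>m_i^-$. ∎

**Proof of Theorem 4.** Almost surely, every initial segment of the sequence is generic, and the empirical distribution functions converge uniformly to the continuous distribution function of $P$. Fix such a sequence, and take any stable arrangements along a subsequence $N\to\infty$. Number their panels as in Lemma 7. By splitting into finitely many subsequences, we may assume that $k$ and the numbering are fixed.

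We show that $n_i=o(N)$ for $i=k,k-1,\dots,2$ in turn. Suppose $N_{>i}=n_{i+1}+\dots+n_k$ is $o(N)$, which is trivially true for $i=k$. By the nesting, each panel $j\le i$ has at least $(n_j-1)/2$ members at or below $m_i^-$, and as many at or above $m_i^+$. Each of these two sides therefore contains at least
$$\frac{N-N_{>i}-M}2=\frac N2-o(N)$$
agents. Since $P$ has a unique median, $m_i^+-m_i^-=o(1)$.

Let $x$ be the smallest or largest member of $S_i$. It lies in $(m_1^-,m_1^+)$, so (7) gives
$$\frac{w_1}2|x-m_1|\le\mathrm{Join}_1(x)\le\mathrm{Stay}_i(x)\le w_i(m_i^+-m_i^-)=o(1).$$
Thus $S_i$ lies in an interval of length $o(1)$, and such an interval contains $o(N)$ agents. This completes the induction. At most $M$ agents are alone on an item, so $n_1=N-o(N)$. ∎

**Proof of Proposition 1.** Take $S_1=\{\pm1,\dots,\pm k\}$ and $S_2=\epsilon S_0$. Equivariance under reflection gives $f(S_1)=f(S_2)=f(S_1+0)=0$.

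Removing a member $x$ from a symmetric panel leaves a smaller symmetric panel together with $-x$. By (ii) and reflection, the outcome moves strictly away from $x$. So every agent has a positive value of staying. By scaling, this value is at least $c\epsilon$ for the members of $S_2$, where $c>0$ depends only on $f$ and $S_0$.

By (i), a member $\epsilon x$ of $S_2$ has $\mathrm{Join}_1(\epsilon x)\le L\epsilon|x|/(2k+1)$. For all sufficiently large $k$, this is less than $c\epsilon$ whatever the value of $\epsilon$.

Fix such a $k$. For $x\in S_1$, the value of staying does not depend on $\epsilon$, while (iii) gives
$$\mathrm{Join}_2(x)\le\epsilon\,|f(S_0+x/\epsilon)|\longrightarrow0\qquad(\epsilon\to0).$$
For small $\epsilon$, every agent therefore strictly prefers to stay. By (i), $f$ is continuous in the biases, so the same arrangement is stable for all nearby populations. ∎
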